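# The local minimax exponent for the conditional extreme value index under known spline-type errors in the covariate

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the conditional extreme value index $\gamma(x_0)$ when a $d$-dimensional covariate, with density bounded above and below on a box, is observed with an additive error of known law. The function $\gamma$ is $s$-Hölder, and the conditional tails are Pareto up to a relative error $O(y^{-\beta})$. The error has independent coordinates with exponential spline densities of total order $\nu$; Laplace, exponential, uniform and triangular errors are examples. Around every positive continuous index function, and for every $x_0$ outside finitely many hyperplanes, we show that the local minimax exponent is
$$\tau=\frac{1}{2+(2\nu+d)/s+\kappa}.$$
The number $\kappa$ is the value of an explicit finite problem in linear algebra, and it measures how heavier tails elsewhere mask the tail at $x_0$. For Laplace errors it depends on the heaviest tail anywhere, however small the error is. For uniform errors and $d=1$, unimodal index functions are not masked, while in a valley of $\gamma$ it can be strictly better not to invert the convolution. The exponent is attained by a one-pass estimator which uses $s$, $\beta$ and the bounds defining the model, but not the shape of $\gamma$.

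**Keywords:** Tail index; measurement error; deconvolution; local minimax rate; recursive estimation.

## 1 Introduction

The extreme value index governs the frequency of very large values of a random variable $Y$. For heavy tails, the standard estimator is due to Hill (1975), and its optimal rates were found by Hall and Welsh (1984). When a covariate $X$ is recorded with $Y$, the index becomes a function $\gamma(x)$. It has been estimated by local methods in Gardes and Girard (2008), Daouia et al. (2011) and Goegebeur et al. (2014).

Ben Khadher and Slaoui (2021) built a stochastic approximation version of the kernel Hill estimator, and explicitly left aside the corresponding deconvolution problem. We take up that problem: the covariate is seen only through $W=X+U$.

Ignoring the error is not an option. The tail of $Y$ given $W=w$ is governed by the largest value of $\gamma$ among the covariates compatible with $w$. With Laplace errors this value does not depend on $w$, so the effect of the covariate on the index disappears entirely. The tail at $x_0$ has to be recovered from exceedances which mostly come from elsewhere.

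For regression with a known ordinary smooth error, the optimal rate depends only on the smoothness of the curve and of the error (Fan and Truong (1993)). Conditional densities are treated by Huang and Zhou (2020). Errors whose characteristic function has zeros are treated by Groeneboom and Jongbloed (2003) and Belomestny and Goldenshluger (2021). In extreme value statistics, Sasaki et al. (2024) discuss covariate errors in a parametric tail index regression, and Yue et al. (2026) consider errors in the variable whose tail is modelled. We know of no earlier minimax result for a nonparametric conditional index with a noisy covariate.

We determine the local minimax exponent for Hölder index functions, tails of Hall type and known exponential spline errors (Theorems 1 and 2). The result holds in any dimension, at every point outside finitely many hyperplanes. Unlike in regression, the exponent depends on the shape of the whole curve $\gamma$. Theorem 3 gives the analogous result for a class of ordinary smooth errors with full support which need not be splines.

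The optimal estimator removes unwanted covariate values in two ways. Some are cancelled by a linear filter in $W$. The others are allowed to leak through the filter, and are then cancelled by combining thresholds, because their tails decay at a different speed. A duality argument shows that nothing else can improve the exponent.

Several ingredients are borrowed:

- Deconvolution kernels come from Stefanski and Carroll (1990), and their local polynomial form from Delaigle et al. (2009).
- One-sided inverse filters appear in the two papers on zeros cited above.
- Our combination of thresholds is related to Prony's method and to the jackknife of Gomes et al. (2000).
- The lower bound uses a tail perturbation in the manner of Hall and Welsh (1984), and Prouhet's partition (see Wright (1959)). Matching linear estimators with hardest alternatives is in the spirit of Donoho and Liu (1991).

Section 2 defines the estimator and states the results. Section 3 computes the exponent in examples, and Section 4 concludes. The proofs are in Appendix A.

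## 2 Construction of the estimator and asymptotic properties

### 2.1 The proposed estimator

We observe $n$ independent copies of $(W,Y)$, where $W=X+U$, $Y>0$, and $U$ is independent of $(X,Y)$. Put $Z=\ln Y$ and $\alpha=1/\gamma$. Fix a bounded open box $\mathcal X\subset\mathbb R^d$, a point $x_0\in\mathcal X$, and $s,\beta>0$. Distances in $\mathbb R^d$ are in the maximum norm. For $L>1$, let $\mathcal P(L)$ be the set of laws of $(X,Y)$ satisfying the next three conditions.

**(C1):** $X$ has a density $g$ which vanishes outside $\mathcal X$, and $1/L\le g\le L$ on $\mathcal X$.

**(C2):** There is a function $c$ such that, for all $x\in\mathcal X$ and $y\ge1$,
$$\big|\mathbb P(Y>y\mid X=x)-c(x)y^{-\alpha(x)}\big|\le Ly^{-\alpha(x)-\beta},\qquad 1/L\le c(x),\alpha(x)\le L .$$

**(C3):** The derivatives of $\alpha$ of order less than $s$ are bounded by $L$. Those of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

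No smoothness is required of $g$ or $c$. The law of the error is known, and we impose the following.

**(C4):** The coordinates of $U$ are independent. The $l$-th has a density $f_l$ which is positive almost everywhere on an open interval $I_l$ and zero elsewhere. There are $\ell>0$ and real polynomials $Q_l$ of degrees $\nu_l\ge1$ such that the distribution $Q_l(\partial)f_l$ is a finite linear combination of Dirac masses at points of $\ell\mathbb Z$.

**(C5):** No point of $x_0+\ell\mathbb Z^d$ lies on the boundary of $\mathcal X$.

Write $f$, $I$ and $Q(\partial)$ for the products over the coordinates, and $\nu=\sum_l\nu_l$. Then
$$Q(\partial)f=\sum_{j\in\mathbb Z^d}\omega_j\,\delta_{\ell j},\tag{2.1}$$
where finitely many $\omega_j$ are nonzero.

Condition (C4) holds for Laplace laws, with $Q_l(\xi)=1-\sigma^2\xi^2$, for gamma laws of integer shape, and for the uniform law on $(0,\ell)$. It is preserved by reflection and, for a common $\ell$, by convolution. A known translation of $U$ is harmless. Condition (C5) excludes finitely many hyperplanes.

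**Construction of the filters:**

Put $x_k=x_0+\ell k$ for $k\in\mathbb Z^d$. Define the finite sets of *nodes* and *windows*
$$\mathcal N=\{k:x_k\in\mathcal X\},\qquad \mathcal M=\{m:\omega_{m-k}\ne0\text{ for some }k\in\mathcal N\}.$$
The covariates compatible with $W=x_m$ form the set $O_m=\mathcal X\cap(x_m-I)$. For a positive continuous function $\alpha$ on $\overline{\mathcal X}$, let
$$\alpha_k=\alpha(x_k),\qquad \mu_m=\inf_{O_m}\alpha,\qquad R=\{k\in\mathcal N:\alpha_k=\alpha_0\}.$$

A *filter* is a nonzero vector $b\in\mathbb R^{\mathcal M}$. Its *response* is $a_k(b)=\sum_mb_m\omega_{m-k}$, $k\in\mathcal N$. The filter is *exact for $k$* if its response is $1$ at $k$ and $0$ at all other nodes. Set
$$\mu(b)=\min\{\mu_m:b_m\ne0\},\qquad \eta(b)=\max\big(\{0\}\cup\{\alpha_0-\alpha_k:a_k(b)\neq0\}\big).$$
Thus $\mu(b)$ describes the heaviest tail in the windows that $b$ uses, and $\eta(b)$ the heaviest tail that $b$ fails to cancel. The *cost* of $b$ is
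$$\operatorname{cost}(b)=\frac{2\alpha_0-\mu(b)}{\beta-\eta(b)}\quad\text{if }\eta(b)<\beta,\qquad \operatorname{cost}(b)=\infty\quad\text{otherwise}.$$

**Definition 1** *A family $(b^i)$ of at most $|\mathcal N|$ filters is admissible if no response $a(b^i)$ vanishes identically on $R$, and $\sum_ia_k(b^i)=\mathbf 1_{\{k=0\}}$ for all $k\in R$. The masking index and the associated exponent are*
$$\kappa(\alpha)=\min_{(b^i)\text{ admissible}}\ \max_i\ \operatorname{cost}(b^i),\qquad \tau(\alpha)=\frac1{2+(2\nu+d)/s+\kappa(\alpha)} .\tag{2.2}$$

In the generic case $R=\{0\}$, this reduces to $\kappa(\alpha)=\min\{\operatorname{cost}(b):a_0(b)=1\}$.

The cost depends on $b$ only through the supports of $b$ and $a(b)$. Hence the minimum is attained, and optimal families can be taken from a finite list which does not depend on $\alpha$. We fix such a list, with one family for each feasible choice of $R$ and of the supports.

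Let $K$ be a smooth probability density supported in $[-1,1]^d$. For a multi-index $p$, put
$$K_{p,h}(v)=h^{-d}(v/h)^pK(v/h),\qquad \Psi_{b,p,h}(w)=\sum_mb_m\big(Q(-\partial)K_{p,h}\big)(w-x_m).$$
By (2.1) and (C5), for small $h$,
$$\mathbb E[\Psi_{b,p,h}(W)\mid X,Y]=\sum_{k\in\mathcal N}a_k(b)K_{p,h}(X-x_k).\tag{2.3}$$

**Construction of the estimator of $\gamma(x_0)$:**

Write $H^0_z=\mathbf 1_{\{Z>z\}}$ and $H^1_z=(Z-z)_+$. Let $\mathbb P'_n$ and $\mathbb P''_n$ denote averages over the first and second halves of the sample.

*Step 1: pilot estimates.* Let $\zeta=1/(2(2\nu+d+2L))$, $h_*=n^{-\zeta}$ and $z_*=\zeta\ln n$. For $k\in\mathcal N$, take a fixed filter $b$ which is exact for $k$ (see Lemma 1). Let $\tilde\alpha_k$ be the projection on $[1/L,L]$ of
$$\mathbb P'_n[\Psi_{b,0,h_*}(W)H^0_{z_*}]\big/\mathbb P'_n[\Psi_{b,0,h_*}(W)H^1_{z_*}].$$
For $m\in\mathcal M$, let
$$\tilde\mu_m=-\frac1{\sqrt{\ln n}}\ln\mathbb P'_n\big[|W-x_m|\le1/\ln n,\ Z>\sqrt{\ln n}\big].$$

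*Step 2: choice of the filters.* Let $j_*$ be the smallest nonnegative integer such that no number $|\tilde\alpha_k-\tilde\alpha_0|\ln n$ lies in $(j_*,j_*+1]$. Then $j_*<|\mathcal N|$. Put
$$\tilde R=\{k:|\tilde\alpha_k-\tilde\alpha_0|\ln n\le j_*\}.$$
Apply Definition 1 to $\tilde\alpha_k,\tilde\mu_m,\tilde R$. This gives $\tilde\kappa$, $\tilde\tau$ and an optimal family $(b^i)$ from the list. With tildes marking quantities computed from the pilot estimates, set
$$\varepsilon=n^{-\tilde\tau},\qquad h=\varepsilon^{1/s},\qquad z_i=\frac{\ln(1/\varepsilon)}{\beta-\tilde\eta(b^i)} .$$

*Step 3: combination of thresholds.* Fix a smooth function $\Phi_0$ equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$. Put
$$\Phi(t)=\Phi_0(|t-\tilde\alpha_0|\ln n-j_*),\qquad F_i(y)=y^{-z_i}\Phi(-\ln y).$$
Let $\pi_i(y)=\sum_j\pi_{ij}y^j$ be the Hermite interpolant of $F_i$ at the points $e^{-\tilde\alpha_k}$, $k\in\mathcal N$, each repeated $M$ times. The integer $M$ depends only on the known constants and is given in the proof of Theorem 1. Define
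$$T_i^q=\sum_j\pi_{ij}H^q_{z_i+j},\qquad q=0,1 .$$

*Step 4: local polynomial fit.* Compute
$$S^q_p=\mathbb P''_n\Big[\sum_i\Psi_{b^i,p,h}(W)\,T^q_i\Big].$$
Solve the linear system $\sum_{p'}S^0_{p+p'}\hat t_{p'}=S^1_p$, where $p$ and $p'$ run over the multi-indices of order less than $s$. The estimator is
$$\hat\gamma_n=\hat t_0 .\tag{2.4}$$
We put $\hat\gamma_n=0$ if some step is undefined.

For $s\le1$, (2.4) is the ratio $S^1_0/S^0_0$, like the kernel Hill estimator. Each average can be computed by the stochastic approximation recursion with stepsize $1/j$ at the $j$-th observation. For a given horizon $n$, the procedure therefore reads the data once and stores a bounded number of real values.

### 2.2 Asymptotic results

For a positive continuous function $\alpha^\circ$ on $\overline{\mathcal X}$, let $\mathcal P(L,\alpha^\circ,r)$ be the set of laws in $\mathcal P(L)$ with $\sup|\alpha-\alpha^\circ|\le r$.

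**Theorem 1** *(Upper bound) Let (C4) and (C5) hold. For every $\alpha^\circ$ and $\theta>0$ there is $r>0$ such that, for every $L$,*
$$\sup_{\mathcal P(L,\alpha^\circ,r)}\mathbb P\big(|\hat\gamma_n-\gamma(x_0)|>n^{-\tau(\alpha^\circ)+\theta}\big)\longrightarrow0 .$$
*The estimator uses $L$, $s$, $\beta$, $\mathcal X$ and $f$, but not $\alpha^\circ$, $r$ or $\theta$.*

**Theorem 2** *(Lower bound) Let (C4) and (C5) hold. For every $\alpha^\circ$, $r>0$ and $\theta>0$, and all $L$ large enough depending on these,*
$$\liminf_{n\to\infty}\ \inf_{\check\gamma_n}\ \sup_{\mathcal P(L,\alpha^\circ,r)}\mathbb P\big(|\check\gamma_n-\gamma(x_0)|>n^{-\tau(\alpha^\circ)-\theta}\big)\ge\frac12 .$$
*The infimum is over all estimators. The bound remains true if $X$ is known to be uniform on $\mathcal X$.*

This is the sense in which $\tau(\alpha^\circ)$ is the local minimax exponent. We always have $\kappa(\alpha)\ge\alpha_0/\beta$, and we say that there is *no masking* when equality holds. We now evaluate $\kappa$.

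**Corollary 1** *Let (C4) and (C5) hold.*

1. *If $I=\mathbb R^d$, then $\kappa(\alpha)=(2\alpha_0-\inf_{\mathcal X}\alpha)/\beta$.*
2. *If $I=(0,\infty)^d$, then $\kappa(\alpha)=(2\alpha_0-\inf_{x\le x_0}\alpha(x))/\beta$, with the coordinatewise order.*
3. *If $I$ is bounded and $\gamma\le\gamma(x_0)$ on one of the $2^d$ orthants with vertex $x_0$, then there is no masking. For $d=1$ this covers all unimodal $\gamma$.*

**Corollary 2** *Let $d=1$, let $U$ be uniform on $(0,\ell)$, and assume (C5) and $R=\{0\}$. Put $\alpha_j=\infty$ when $x_j\notin\mathcal X$, and let $\mathcal X_j$ be the part of $\mathcal X$ between $x_0$ and $x_j$. Then*
$$\kappa(\alpha)=\min_{j\ne0}\ \frac{2\alpha_0-\inf_{\mathcal X_j}\alpha}{\big(\beta-(\alpha_0-\alpha_j)_+\big)_+},\tag{2.5}$$
*where a zero denominator gives $\infty$. The smallest cost of a filter which is exact for $0$ is $(2\alpha_0-1/\bar\gamma(x_0))/\beta$, where $\bar\gamma$ is the least quasi-concave majorant of $\gamma$.*

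For errors with full support, the spline structure is not needed. Consider the following alternative condition.

**(C4′):** The coordinates of $U$ are independent. Each has an almost everywhere positive density on $\mathbb R$, which is smooth outside a compact set, with all derivatives integrable there. Its characteristic function satisfies $|\varphi_l(\xi)|\asymp(1+|\xi|)^{-\nu_l}$ for some real $\nu_l>0$.

**Theorem 3** *Under (C4′), Theorems 1 and 2 hold at every $x_0\in\mathcal X$, with $\kappa(\alpha)=(2\alpha_0-\inf_{\mathcal X}\alpha)/\beta$. In the estimator one takes $\mathcal N=\mathcal M=\{0\}$ and replaces $\Psi$ by the usual deconvolution kernel.*

## 3 Numerical illustration

Take $\mathcal X=(0,1)$, $x_0=1/2$ and $s=\beta=1$. Table 1 gives the exponent for three index functions, all with $\gamma(x_0)=1/3$. The entries are exact consequences of Corollaries 1 and 2; no simulation is involved.

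| $1/\gamma(x)$ | Laplace | Exponential | Negative of an exponential | Uniform, $\ell=0.03$ |
|---|---|---|---|---|
| $3+4\lvert x-1/2\rvert$ (peak) | $1/10$ | $1/8$ | $1/8$ | $1/8$ |
| $5-4x$ (slope) | $1/12$ | $1/8$ | $1/10$ | $1/8$ |
| $3-4\lvert x-1/2\rvert$ (valley) | $1/12$ | $1/10$ | $1/10$ | $11/94$ |

Table 1: The local minimax exponent $\tau$.

The first three columns do not depend on the scale of the error. The last three errors all have $\nu=1$, so their characteristic functions decay at the same order. Their exponents nevertheless differ, and on the slope even the sign of the error matters.

In the valley with uniform errors, the best exact filter costs $5$, which corresponds to the exponent $1/10$. Formula (2.5) is minimized at $j=\pm1$, with cost $39/11$. The optimal filter looks at one window only. It leaves the heavier tail at the neighbouring node uncancelled, and Step 3 removes it.

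## 4 Conclusion

For Hölder index functions, tails of Hall type and known exponential spline errors, we have reduced the local minimax exponent to the finite problem (2.2). A single one-pass estimator attains it without knowing the shape of $\gamma$.

Our results determine the exponent and not the logarithmic factors. They do not cover Gaussian errors, or bounded errors which are not exponential splines. Adaptation to $s$ and $\beta$, and errors of unknown law (see Gassiat et al. (2022) for general deconvolution), are also outside their scope.

## A Proofs

We write $A\lesssim B$ if $A\le CB$, with $C$ independent of $n$ and of the law in $\mathcal P(L)$. We write $A\preceq B$ if this holds up to a fixed power of $\ln n$. Put $s'=\min(s,1)$. Integrating (C2) gives, for $z\ge0$ and $q=0,1$,
$$\begin{aligned}\mathbb E[H^q_z\mid X=x]&=c(x)\gamma(x)^qe^{-\alpha(x)z}+O(e^{-(\alpha(x)+\beta)z}),\\ \mathbb E[(H^q_z)^2\mid X=x]&\lesssim e^{-\alpha(x)z}.\end{aligned}\tag{A.1}$$

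**Lemma 1** *Every node has an exact filter. Every $O_m$, $m\in\mathcal M$, is nonempty, and $a_k(b)\ne0$ implies $\mu(b)\le\alpha_k$. Moreover,*
$$\alpha_0/\beta\le\kappa(\alpha)\le(2\alpha_0-\inf\alpha)/\beta .$$

**Proof of Lemma 1** The Fourier transform of the left side of (2.1) is not identically zero, so $\omega\ne0$. Convolution with $\omega$ is therefore injective on finitely supported sequences. Hence the matrix $(\omega_{m-k})_{m\in\mathcal M,k\in\mathcal N}$ has full column rank, and $b\mapsto a(b)$ is onto.

If $\omega_{m-k}\ne0$ with $k\in\mathcal N$, then $\ell(m-k)\in\overline I$. Since $\mathcal X$ is open, $x_k\in\overline{O_m}$, and so $\mu_m\le\alpha_k$.

Every admissible family contains a filter with $a_0(b)\ne0$, which gives the lower bound on $\kappa$. A filter which is exact for $0$ is admissible by itself and has $\eta(b)=0$, which gives the upper bound. ∎

**Lemma 2** *Let $m\in\mathcal M$.*

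1. *Under (C3), if $|w-x_m|\le t\le1$ and $x\in\mathcal X\cap(w-I)$, then $\alpha(x)\ge\mu_m-Ct^{s'}$.*
2. *Let $\theta>0$, and let $\alpha$ range over an equicontinuous family. Uniformly for $w$ in a neighbourhood of $x_m$ and for $z\geq0$,*
$$\int_{\mathcal X}f(w-x)e^{-\alpha(x)z}\,dx\gtrsim e^{-(\mu_m+\theta)z}.$$

**Proof of Lemma 2** The sets $\mathcal X$ and $x_m-I$ are products of intervals, and they intersect. So the point $x$ in part 1 is within distance $t$ of $O_m$, and (C3) applies.

For part 2, choose finitely many small balls in $O_m$ such that every point of $O_m$ is close to one of them. By equicontinuity, each $\alpha$ is at most $\mu_m+\theta$ on one of these balls. For each ball $B$, the function $w\mapsto\int_Bf(w-x)dx$ is continuous, and it is positive at $x_m$. ∎

We record a consequence of part 1. Suppose $\mathbb E[T^2\mid X=x]\le Ve^{-\alpha(x)z}$ for a function $T$ of $Z$ and some $z\ge0$. We have $\int(Q(-\partial)K_{p,h})^2\lesssim h^{-2\nu-d}$, $g\le L$ and $\int f=1$. Therefore, for $b$ in a fixed finite list,
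$$\mathbb E[\Psi_{b,p,h}(W)^2T^2]\lesssim Vh^{-2\nu-d}\exp\{-(\mu(b)-Ch^{s'})z\}.\tag{A.2}$$

**Lemma 3** *Let $\zeta_1=\frac12\min(1/8,\zeta s',\zeta\beta)$ and $\theta>0$. With probability tending to one, uniformly over $\mathcal P(L)$,*
$$\max_k|\tilde\alpha_k-\alpha_k|\le n^{-\zeta_1},\qquad\max_m|\tilde\mu_m-\mu_m|\le\theta .\tag{A.3}$$

**Proof of Lemma 3** Let $E_0$ and $E_1$ be the expectations of the two averages defining $\tilde\alpha_k$. By (2.3) and (A.1),
$$E_0\gtrsim n^{-L\zeta},\qquad E_1/E_0=\gamma(x_k)+O(n^{-\zeta s'}+n^{-\zeta\beta}).$$
By (A.2), both variances are $O(n^{-1+\zeta(2\nu+d)})=O(n^{-1/2}E_0^2)$. Chebyshev's inequality shows that the relative errors are at most $n^{-1/8}$ with probability $1-O(n^{-1/4})$. This proves the first bound.

Let $P_m$ be the probability of the event in the definition of $\tilde\mu_m$. By Lemma 2 and (C2),
$$(\ln n)^{-d}e^{-(\mu_m+\theta/2)\sqrt{\ln n}}\lesssim P_m\lesssim e^{-(\mu_m-o(1))\sqrt{\ln n}} .$$
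Thus $nP_m\to\infty$, and the empirical frequency divided by $P_m$ tends to one in probability. The second bound follows. ∎

**Proof of Theorem 1** Fix a small $\theta_1>0$. We condition on the first half of the sample and assume (A.3) with $\theta_1$ in place of $\theta$.

*1. Size of the tuning parameters.* An exact filter shows that $\tilde\kappa\le2L/\beta$. Hence
$$\tilde\tau\ge\tau_*:=\big(2+(2\nu+d)/s+2L/\beta\big)^{-1}.$$
Each $b^i$ has a nonzero response at some node of $\tilde R$. By Lemma 1, it follows that $2\tilde\alpha_0-\tilde\mu(b^i)\ge1/(2L)$ for small $\theta_1$ and large $n$. The definition of $z_i$ gives
$$(2\tilde\alpha_0-\tilde\mu(b^i))z_i\le\tilde\kappa\ln(1/\varepsilon)\le\ln n,\qquad\text{so}\qquad z_i\le2L\ln n.\tag{A.4}$$

Put $\zeta_2=\min(\zeta_1,\tau_*s'/s)$ and $M=\lceil(2L^2+2)/\zeta_2\rceil$. If $|x-x_k|\le h$, then
$$|\alpha(x)-\tilde\alpha_k|\lesssim n^{-\zeta_2},\qquad\text{and hence}\qquad\Phi(\alpha(x))=\mathbf 1_{\{k\in\tilde R\}}.\tag{A.5}$$
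The second assertion uses the choice of $j_*$.

*2. Interpolation.* On the support of $\Phi$ we have $|t-\tilde\alpha_0|\le|\mathcal N|/\ln n$. By (A.4), every derivative of $F_i$ of fixed order is therefore $\preceq e^{\tilde\alpha_0z_i}$ on $[e^{-L},e^{-1/L}]$. Divided differences are bounded by derivatives, even when interpolation points coincide. Newton's formula thus gives
$$|\pi_{ij}|\preceq e^{\tilde\alpha_0z_i}.\tag{A.6}$$
For $|x-x_k|\le h$, the interpolation remainder formula and (A.5) give
$$\big|\pi_i(e^{-\alpha(x)})-F_i(e^{-\alpha(x)})\big|\preceq e^{\tilde\alpha_0z_i}n^{-M\zeta_2}\le n^{-2}.\tag{A.7}$$

*3. Bias.* By (A.1) and (A.6),
$$\Big|\mathbb E[T^q_i\mid X=x]-c(x)\gamma(x)^qe^{-\alpha(x)z_i}\pi_i(e^{-\alpha(x)})\Big|\preceq e^{(\tilde\alpha_0-\alpha(x)-\beta)z_i}.$$
Suppose that $a_k(b^i)\ne0$ and $|x-x_k|\le h$. Then $\tilde\alpha_0-\alpha(x)\le\tilde\eta(b^i)+O(n^{-\zeta_2})$, so the right side is $O(\varepsilon)$. Using (A.5) and (A.7), we obtain
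$$\big|\mathbb E[T^q_i\mid X=x]-c(x)\gamma(x)^q\mathbf 1_{\{k\in\tilde R\}}\big|\preceq\varepsilon .$$
Now apply (2.3) and sum over $i$. By admissibility, the main terms cancel at every node of $\tilde R$ other than $0$. Therefore
$$|\mathbb ES^q_p-\sigma^q_p|\preceq\varepsilon,\qquad\sigma^q_p:=\int v^pK(v)\,(gc\gamma^q)(x_0+hv)\,dv.\tag{A.8}$$

*4. Variance.* By (A.1) and (A.6), $\mathbb E[(T_i^q)^2\mid X=x]\preceq e^{(2\tilde\alpha_0-\alpha(x))z_i}$. Then (A.2), (A.3) and (A.4) yield
$$\operatorname{Var}S^q_p\preceq n^{-1}h^{-2\nu-d}\varepsilon^{-\tilde\kappa}n^{2L\theta_1}=\varepsilon^2n^{2L\theta_1}.$$
With (A.8), this shows that all the differences $S^q_p-\sigma^q_p$ are at most $\varepsilon n^{2L\theta_1}$ in absolute value, with probability tending to one. This bound tends to zero if $\theta_1$ is small.

*5. The local polynomial.* Since $gc\ge L^{-2}$, the smallest eigenvalue of $(\sigma^0_{p+p'})$ is bounded below. Let $t_p=h^{|p|}\partial^p\gamma(x_0)/p!$. The function $\gamma=1/\alpha$ is $s$-Hölder with a bounded constant, so
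$$\sigma^1_p=\sum_{p'}\sigma^0_{p+p'}t_{p'}+O(h^s).$$
As $h^s=\varepsilon$, we conclude that $|\hat\gamma_n-\gamma(x_0)|\lesssim n^{-\tilde\tau+2L\theta_1}$ with probability tending to one, uniformly over $\mathcal P(L)$.

*6. Comparison of $\tilde\tau$ with $\tau(\alpha^\circ)$.* Let the law belong to $\mathcal P(L,\alpha^\circ,r)$, and take $\theta_1\le r$. For large $n$, the numbers $\tilde\alpha_k,\tilde\mu_m$ are within $2r$ of $\alpha^\circ_k,\mu^\circ_m$.

Choose $r$ so that $5r$ is smaller than every nonzero gap $|\alpha^\circ_k-\alpha^\circ_0|$. Then $0\in\tilde R\subset R^\circ$ for large $n$. An optimal family for $\alpha^\circ$ is thus admissible for $\tilde R$, once the filters whose responses vanish on $\tilde R$ are dropped.

The costs of these filters change by $O(r)$, with a constant depending only on $\alpha^\circ$, $\beta$ and the lattice. So $\tilde\tau\ge\tau(\alpha^\circ)-\theta/2$ for small $r$, whatever the value of $L$. Taking $2L\theta_1<\theta/2$ completes the proof. ∎

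The lower bound rests on the next lemma. It says that a perturbation at $x_0$ can be continued through nodes with heavier tails, until it shows only in windows where it is masked.

**Lemma 4** *Let $\kappa=\kappa(\alpha)$. There are numbers $(A_k)_{k\in R}$, with $A_0=1$, having the following property. For every $\eta\in(0,\beta)$ they extend to a vector $A(\eta)\in\mathbb R^{\mathcal N}$ such that*

1. *if $k\notin R$ and $A_k(\eta)\ne0$, then $\alpha_0-\alpha_k\ge\eta$;*
2. *if $\sum_k\omega_{m-k}A_k(\eta)\ne0$, then $2\alpha_0-\mu_m\ge\kappa(\beta-\eta)$.*

*The map $\eta\mapsto A(\eta)$ can be taken to be a step function with finitely many values.*

**Proof of Lemma 4** Let $V\subset\mathbb R^R$ be the span of the restrictions $a(b)|_R$, over all filters with $\operatorname{cost}(b)<\kappa$. Suppose that the unit vector at $0$ belonged to $V$. It would be a combination of at most $|R|$ linearly independent such restrictions. Rescaling a filter does not change its cost, so we would get an admissible family with all costs below $\kappa$. This is impossible. Hence some $(A_k)_{k\in R}\in V^\perp$ has $A_0=1$.

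Fix $\eta$ and put
$$\mathcal N_\eta=\{k:\alpha_0-\alpha_k\ge\eta\},\qquad\mathcal M_\eta=\{m:2\alpha_0-\mu_m<\kappa(\beta-\eta)\}.$$
The set $\mathcal N_\eta$ is disjoint from $R$. Set $A_k(\eta)=0$ outside $R\cup\mathcal N_\eta$. We must solve
$$\sum_{k\in\mathcal N_\eta}\omega_{m-k}A_k(\eta)=-\sum_{k\in R}\omega_{m-k}A_k,\qquad m\in\mathcal M_\eta .$$
By the Fredholm alternative, it suffices to check that $\sum_{k\in R}a_k(b)A_k=0$ for every filter $b$ supported in $\mathcal M_\eta$ whose response vanishes on $\mathcal N_\eta$. Such a filter has $\eta(b)\le\eta$, and so
$$2\alpha_0-\mu(b)<\kappa(\beta-\eta)\le\kappa(\beta-\eta(b)).$$
Thus $\operatorname{cost}(b)<\kappa$ and $a(b)|_R\in V$, as required.

Finally, the system depends on $\eta$ only through two finite sets, each monotone in $\eta$. ∎

**Lemma 5** *Let $N\ge\nu$ be an integer and $0<h\le1$. Let $\Theta$ be the $d$-fold tensor power of the convolution product $\Theta_1=\mathop{*}_{j=0}^{N-1}(\delta_0-\delta_{2^jh})$. Then*
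$$\Theta=\sum_{i\in\{0,\dots,2^N-1\}^d}\sigma_i\delta_{hi},\qquad\sigma_i=\pm1,\quad\sigma_0=1 .$$
*Moreover, $\Theta=Q(\partial)\rho+\rho'$ for signed measures $\rho,\rho'$ supported in $[0,2^Nh]^d$, with total variations $\|\rho\|\lesssim h^\nu$ and $\|\rho'\|\lesssim h^{N-\nu}$.*

**Proof of Lemma 5** The first assertion follows from the uniqueness of binary expansions.

Let $B$ be the convolution of the uniform densities on $[0,2^jh]$, $0\le j<N$. Then $\Theta_1=C_Nh^N\partial^NB$, and $\|\partial^jB\|\lesssim h^{-j}$ for $j\le N$. Divide $\xi^N=Q_l(\xi)P_l(\xi)+R_l(\xi)$, with $\deg R_l<\nu_l$. This gives $\Theta_1=Q_l(\partial)\rho_l+\rho'_l$, where
$$\rho_l=C_Nh^NP_l(\partial)B,\quad\|\rho_l\|\lesssim h^{\nu_l},\qquad\rho_l'=C_Nh^NR_l(\partial)B,\quad\|\rho_l'\|\lesssim h^{N-\nu_l}.$$
Take $\rho=\bigotimes_l\rho_l$. Then $Q(\partial)\rho=\bigotimes_l(\Theta_1-\rho'_l)$, and expanding this product gives the bound on $\rho'$. ∎

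**Proof of Theorem 2** In this proof $\alpha_k,\mu_m,R,\kappa,\tau$ refer to $\alpha^\circ$, and $\underline\alpha=\min\alpha^\circ$. Put
$$\varepsilon_0=n^{-\tau},\quad h=\varepsilon_0^{1/s},\quad\varepsilon=\varepsilon_0n^{-\theta/2},\quad z_1=\frac{\ln(1/\varepsilon_0)}\beta,\quad z_2=\frac{4\ln n}{\underline\alpha}.$$
Then $h^{2\nu+d}\varepsilon_0^{2+\kappa}=1/n$. By Lemma 1, $1<z_1<z_2$ for large $n$. Fix $N$ with $h^{N-\nu}\le n^{-2}$, and let $\theta_1=\min(\theta\underline\alpha/16,\ r/2,\ \underline\alpha/4)$.

For $z>z_1$, let $A(z)$ be the vector of Lemma 4 for $\eta=\beta(1-z_1/z)$. Its two properties become
$$k\notin R,\ A_k(z)\ne0\quad\Longrightarrow\quad\varepsilon_0e^{-\alpha_0z}\le e^{-(\alpha_k+\beta)z},\tag{A.9}$$
$$\sum_k\omega_{m-k}A_k(z)\ne0\quad\Longrightarrow\quad e^{-(2\alpha_0-\mu_m)z}\le\varepsilon_0^\kappa.\tag{A.10}$$

*1. The base law.* Let $X$ be uniform on $\mathcal X$. By a partition of unity, choose a smooth function $\alpha^\flat$ with $\sup|\alpha^\flat-\alpha^\circ|\le\theta_1$ which equals $\alpha_k$ near each node $x_k$.

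Choose a smooth function $c:\overline{\mathcal X}\to(0,1/2]$, constant near each node, such that $c(x_k)=c_0|A_k|$ whenever $k\in R$ and $A_k\ne0$. Here $c_0>0$ is a small constant. The base conditional density of $Z$ is
$$q(z\mid x)=c(x)\alpha^\flat(x)e^{-\alpha^\flat(x)z}+(1-c(x))\mathbf 1_{[0,1]}(z),\qquad z>0.$$

*2. The two hypotheses.* Let $\psi$ be smooth and supported in $(-1/2,1/2)^d$, with $0\le\psi\le1=\psi(0)$. Define
$$J(v,z)=-\partial_z\Big[e^{-\alpha_0z}\big(e^{\varepsilon\psi(v/h)(z-z_1)_+}-1\big)\Big].$$
This function vanishes for $z<z_1$, has zero integral in $z$, and satisfies
$$|J(v,z)|\preceq\varepsilon e^{-\alpha_0z},\qquad z\le z_2.\tag{A.11}$$

For $k\in R$, put $G_k=c_0|A_k|J$, and let $s_k=\pm1$ satisfy $s_k|A_k|=A_k$. For $k\notin R$, put $s_k=1$ and
$$G_k(v,z)=c_0A_k(z)J(v,z)\mathbf 1_{(z_1,z_2]}(z)-\mathbf 1_{[0,1]}(z)\,c_0\int_{z_1}^{z_2}A_k(u)J(v,u)\,du .$$
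Every $G_k$ has zero integral in $z$. Define $P_\pm$ by the conditional densities
$$q_\pm(z\mid x)=q(z\mid x)+\sum_{(k,i):\,s_k\sigma_i=\pm1}G_k(x-x_k-hi,z).$$
The summands have disjoint supports in $x$. For large $n$, these supports lie where $c$ and $\alpha^\flat$ are constant.

*3. Both laws belong to the class.* Consider first a perturbed cell near a node $k\in R$ with $A_k\neq0$. Write $u=\varepsilon\psi((x-x_k-hi)/h)$. The Pareto part of the survival function becomes
$$c(x_k)e^{-\alpha_0z+u(z-z_1)_+}=c(x_k)e^{-uz_1}\cdot e^{-(\alpha_0-u)z}\cdot e^{u(z_1-z)_+}.$$
Since $u\le e^{-\beta z_1}$, we have $u(z_1-z)_+\le e^{-\beta z}/\beta$. So (C2) holds with index $\alpha_0-u$. Condition (C3) holds because $\varepsilon\le h^s$.

Consider next a cell near a node $k\notin R$. By (A.9) and (A.11), $|G_k(v,z)|=o(1)\,e^{-(\alpha_k+\beta)z}$ uniformly in $v$ and $z>0$. Integrating over $(z,\infty)$ shows that (C2) holds, with the index unchanged.

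In both cases $q_\pm\ge q/2$. Thus $P_\pm\in\mathcal P(L,\alpha^\circ,r)$ for all large $L$ and $n$. Furthermore, $P_\pm(Z>z_2)\lesssim n^{-2}$, and the two values of $\gamma(x_0)$ differ by at least $\varepsilon/\alpha_0^2$.

*4. The observed laws are close.* Let $p_\pm$ be the densities of $(W,Z)$. With convolutions taken in the first variable,
$$(p_+-p_-)(w,z)=|\mathcal X|^{-1}\sum_ks_k(f*\Theta*G_k)(w-x_k,z).$$
By (2.1) and Lemma 5, we can write $p_+-p_-=\Delta_1+\Delta_2$, where
$$\Delta_1(w,z)=\frac{\mathbf 1_{\{z\le z_2\}}}{|\mathcal X|}\sum_{m\in\mathcal M}\sum_k\omega_{m-k}s_k(\rho*G_k)(w-x_m,z).$$
The remainder $\Delta_2$ collects the terms containing $\rho'$ and the region $z>z_2$, so $\int|\Delta_2|\lesssim n^{-2}$. By distinguishing the cases $|\Delta_2|\le|\Delta_1|$ and $|\Delta_2|>|\Delta_1|$, we get
$$\int(\sqrt{p_+}-\sqrt{p_-})^2\le4\int\frac{\Delta_1^2}{p_++p_-}+2\int|\Delta_2|.\tag{A.12}$$

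The function $\Delta_1$ is supported within distance $O(h)$ of the points $x_m$. Near $x_m$, part 2 of Lemma 2 applied to $\alpha^\circ$, together with $q_\pm\ge q/2$, gives
$$p_\pm(w,z)\gtrsim e^{-(\mu_m+2\theta_1)z}.$$
There are three ranges of $z$ to consider.

- For $z_1<z\le z_2$, we have near $x_m$
$$\Delta_1=c_0|\mathcal X|^{-1}\Big(\sum_k\omega_{m-k}A_k(z)\Big)(\rho*J)(w-x_m,z).$$
By (A.10) and (A.11), this range contributes $\preceq h^{2\nu+d}\varepsilon^2\varepsilon_0^\kappa e^{2\theta_1z_2}$ to the first integral on the right of (A.12).
- For $1<z\le z_1$, we have $\Delta_1=0$.
- For $z\le1$, we have $|\Delta_1|\preceq h^\nu\varepsilon e^{-\alpha_0z_1}$. This range contributes $\preceq h^{2\nu+d}\varepsilon^2\varepsilon_0^{2\alpha_0/\beta}$, and $2\alpha_0/\beta\ge\kappa$ by Lemma 1.

Since $e^{2\theta_1z_2}\le n^{\theta/2}$, the right side of (A.12) is $\preceq n^{-1-\theta/2}+n^{-2}$, which is $o(1/n)$. The total variation distance between the laws of the two samples therefore tends to zero. The separation $\varepsilon/\alpha_0^2$ exceeds $2n^{-\tau-\theta}$ for large $n$, so the two-point testing bound gives the theorem. ∎

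**Proof of Corollary 1** In case 1, every $O_m$ equals $\mathcal X$. Every filter then costs at least $(2\alpha_0-\inf\alpha)/\beta$, and an exact filter attains this value.

Suppose next that each $I_l$ has left endpoint $0$. Then $\omega_j=0$ unless $j\ge0$. Also $\omega_0\ne0$: otherwise some $f_l$ would solve $Q_l(\partial)f_l=0$ near $0$, and would vanish just to the right of $0$.

The matrix $(\omega_{m-k})$, restricted to $m,k\in\mathcal N$ with $m,k\le0$, is therefore triangular and invertible. A filter supported on these $m$ has zero response at all other nodes. Hence there is an exact filter for $0$ all of whose windows lie in $\{x\le x_0\}$, and
$$\kappa(\alpha)\le\big(2\alpha_0-\inf_{x\le x_0}\alpha(x)\big)/\beta .$$

In case 2, any filter with $a_0(b)\ne0$ uses some $m\ge0$. The corresponding $O_m$ contains $\{x\in\mathcal X:x<x_0\}$, so equality holds.

In case 3, reflections and translations make the displayed bound available for every orthant. We conclude with Lemma 1. ∎

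**Proof of Corollary 2** Taking $Q(\xi)=\ell\xi$, we have $a_k(b)=b_k-b_{k+1}$ and $O_m=\mathcal X\cap(x_{m-1},x_m)$. Consider the filter which is a nonzero constant on the windows between $x_0$ and $x_j$, and zero elsewhere. Its response is nonzero only at $0$ and, if $x_j\in\mathcal X$, at $j$. Its cost is the $j$-th term of (2.5).

Conversely, let $a_0(b)\ne0$. Then $b_0$ or $b_1$ is nonzero; by symmetry, say $b_1$. Let $j\ge1$ be the largest element of $\mathcal M$ with $b_1=\dots=b_j$. Either $x_j\notin\mathcal X$ or $a_j(b)\ne0$. In both cases $\operatorname{cost}(b)$ is at least the $j$-th term of (2.5).

An exact filter for $0$ is constant on each side of $x_0$, and it is nonzero on at least one side. Either side may be chosen. The last assertion follows because
$$\bar\gamma(x_0)=\min\Big(\sup_{x\le x_0}\gamma(x),\ \sup_{x\ge x_0}\gamma(x)\Big).$$
∎

**Proof of Theorem 3** Take $\mathcal N=\mathcal M=R=\{0\}$ and $O_0=\mathcal X$, with the single filter $b_0=1$ and $a_0(b)=1$.

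For the upper bound, define $\Psi$ by Fourier inversion from the equation $\mathbb E\Psi(x+U)=K_{p,h}(x-x_0)$. The lower bound on the $|\varphi_l|$ and Plancherel's identity give $\int\Psi^2\lesssim h^{-2\nu-d}$. Thus (2.3) and (A.2) hold, the latter with $\mu(b)=\inf\alpha$. The proofs of Lemma 3 and Theorem 1 then apply unchanged.

For the lower bound, use the same two hypotheses with $A_0=1$. Write $f_l=f_l^0+f_l^1$, where $f_l^0$ has compact support and $f_l^1$ is smooth with integrable derivatives. Then $\|f_l^1*\Theta_1\|_1\lesssim h^N$. The Fourier transform of $f^0_l*\Theta_1$ is bounded by a constant times
$$(1+|\xi|)^{-\nu_l}\min(1,|h\xi|^N)\lesssim h^{\nu_l}.$$

Let $\Delta_1$ be the part of $p_+-p_-$ which comes from $\bigotimes_lf_l^0$ and from $z\le z_2$. The remainder again has $L^1$ norm $O(n^{-2})$. By Plancherel's identity and (A.11),
$$\int\Delta_1(w,z)^2\,dw\preceq h^{2\nu+d}\varepsilon^2e^{-2\alpha_0z}\mathbf 1_{\{z>z_1\}}.$$
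The support of $\Delta_1$ in $w$ lies in a fixed compact set. Since $f>0$ almost everywhere, the argument of Lemma 2 gives $p_\pm(w,z)\gtrsim e^{-(\underline\alpha+2\theta_1)z}$ on that set. Finally, $e^{-(2\alpha_0-\underline\alpha)z}\le\varepsilon_0^\kappa$ for all $z\ge z_1$. So the right side of (A.12) is again $o(1/n)$. ∎

## References

Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.*, **49**, 615–649.

Ben Khadher, F. and Slaoui, Y. (2021). The stochastic approximation method for recursive kernel estimation of the conditional extreme value index. Preprint hal-03145485.

Daouia, A., Gardes, L., Girard, S. and Lekina, A. (2011). Kernel estimators of extreme level curves. *TEST*, **20**, 311–333.

Delaigle, A., Fan, J. and Carroll, R. J. (2009). A design-adaptive local polynomial estimator for the errors-in-variables problem. *J. Amer. Statist. Assoc.*, **104**, 348–359.

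Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.*, **19**, 668–701.

Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.*, **21**, 1900–1925.

Gardes, L. and Girard, S. (2008). A moving window approach for nonparametric estimation of the conditional tail index. *J. Multivariate Anal.*, **99**, 2368–2388.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.*, **50**, 303–323.

Goegebeur, Y., Guillou, A. and Schorgen, A. (2014). Nonparametric regression estimation of conditional tails: the random covariate case. *Statistics*, **48**, 732–755.

Gomes, M. I., Martins, M. J. and Neves, M. (2000). Alternatives to a semi-parametric estimator of parameters of rare events: the jackknife methodology. *Extremes*, **3**, 207–229.

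Groeneboom, P. and Jongbloed, G. (2003). Density estimation in the uniform deconvolution model. *Statist. Neerlandica*, **57**, 136–157.

Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.*, **12**, 1079–1084.

Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist.*, **3**, 1163–1174.

Huang, X. and Zhou, H. (2020). Conditional density estimation with covariate measurement error. *Electron. J. Stat.*, **14**; arXiv:2001.02673.

Sasaki, Y., Tao, J. and Wang, Y. (2024). High-dimensional tail index regression. arXiv:2403.01318.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics*, **21**, 169–184.

Wright, E. M. (1959). Prouhet's 1851 solution of the Tarry–Escott problem of 1910. *Amer. Math. Monthly*, **66**, 199–201.

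Yue, W., Martinez Hernandez, I., Tawn, J. A., Towe, R. and Varty, Z. (2026). Extreme value inference with measurement error: application to earthquake magnitudes. arXiv:2611.27897.
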